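# A Short Proof of the Near-Optimality Bound for Throughput Maximization with a Network-Wide Energy Constraint

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jiang, Shi, Hou, Lou, and Sherali studied throughput maximization under a network-wide energy budget in a multi-hop wireless network with orthogonal channels, splittable flows, and nonnegative session weights. They replaced each logarithmic link capacity by a piece-wise linear function and used linear programming duality to bound the resulting loss. We prove the same bound by an elementary argument that changes one flow variable at a time. We score a possibly unbalanced assignment of link rates by the traffic sent minus the traffic dropped. Among the assignments that fit the linearized capacities and score high enough, one with the least total rate must be balanced. The proof uses no duality, cuts, or path decomposition. A one-link example shows that the constant is best possible.**

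***Index Terms*—Total network energy, network throughput, piece-wise linear approximation, performance guarantee, multi-hop wireless networks.**

## I. Introduction

An operator who pays for the energy of an entire wireless network needs to know how much throughput a given budget can buy. Jiang, Shi, Hou, Lou, and Sherali [1] (abridged in [2]) formulated this question as a mixed-integer nonlinear program, OPT. They obtained a mixed-integer linear program, OPT-R, by approximating the logarithm in each link capacity to within $\epsilon$. Their main result [1, Theorem 1] is that the two optimal values differ by at most

$$\gamma=\frac{\epsilon}{\ln 2}\,\max_{f\in\mathcal F}\{w(f)\}\sum_{l\in\mathcal L}B_l, \tag{1}$$

where $w(f)\ge0$ is the weight of session $f$ and $B_l$ is the bandwidth of link $l$. In this paper, we give a simpler proof of that theorem.

The proof in [1], which is the only one we have seen in print, fixes the powers, forms two linear programs, and compares their duals. It then bounds the optimal multiplier of each capacity constraint by $\max_f w(f)$, appealing to its interpretation as a marginal rate of change. That step carries the difficulty, since it is the infinitesimal form of the desired estimate. It also requires a suitable choice of dual solution, because the multiplier of a link with zero capacity can be raised arbitrarily without loss of optimality.

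Classical flow theory [3], [4] suggests two other routes, which we regard as folklore. One can decompose each session into paths and cycles and thin out the paths through overloaded links. Alternatively, one can divide each capacity among the sessions and apply the max-flow min-cut theorem to each session. Jalali, Effros, and Ho [5] record such a cut argument in their study of capacity reductions in coded networks. Each route first needs a structure theorem for flows, whose usual proof traces paths through the network. The argument below needs no such theorem, and each of its steps involves only the two ends of one link.

Our ingredients have well-known precedents. Allowing nodes to be unbalanced, and later cancelling their excess, goes back to preflows [6], [7] and pseudoflows [8]. Our score is an exact penalty function in the sense of [9], and violations of flow balance are also penalized in [10]. We claim only the way these ideas are combined to prove (1).

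The contributions of this paper are as follows:

- First, we prove the bound (1) for the model and linearization of [1], with no added restriction. No result of [1] is assumed. Beyond elementary properties of the logarithm, we use only the fact that a continuous function attains its minimum on a nonempty compact set.
- Second, we show that the factor $1/\ln 2$ in (1) cannot be reduced.

Section II recalls the model. Section III contains the proof, Section IV gives the tight example, and Section V concludes.

## II. Network Model

We use the model of [1]. The network is a finite directed graph $(\mathcal N,\mathcal L)$ without self-loops, whose links use orthogonal channels. Let $\mathcal L_i^{\rm Out}$ and $\mathcal L_i^{\rm In}$ be the sets of links leaving and entering node $i$. Each session $f$ in a finite set $\mathcal F$ has a source $s(f)$, a destination $d(f)\ne s(f)$, a weight $w(f)\ge0$, and a variable rate $r(f)\geq 0$. We call the nodes in $\mathcal R_f=\mathcal N\setminus\{s(f),d(f)\}$ the *relays* of $f$.

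### A. Power Constraints

Link $l$ has an activity indicator $y_l\in\{0,1\}$ and a transmission power $p_l\ge0$. Given a peak power $P_{\max}>0$, a device power $P_d\ge0$, and a budget $P_{\rm net}\ge0$, these variables satisfy

$$p_l\le y_lP_{\max}\quad(l\in\mathcal L),\qquad \sum_{l\in\mathcal L_i^{\rm Out}}p_l\le P_{\max}\quad(i\in\mathcal N),\qquad \sum_{l\in\mathcal L}(p_l+y_lP_d)\le P_{\rm net}. \tag{2}$$

### B. Flow Balance and Link Capacity

Let $x_l(f)\ge0$ be the rate of session $f$ on link $l$ (written $r_l(f)$ in [1]), and let $\mathbf x$ be the array of these rates. The outflow and inflow of $f$ at node $i$ are

$$O_i^f=\sum_{l\in\mathcal L_i^{\rm Out},\ l\ne(i,s(f))}x_l(f),\qquad I_i^f=\sum_{l\in\mathcal L_i^{\rm In},\ l\ne(d(f),i)}x_l(f).$$

The flow balance constraints are

$$r(f)=O^f_{s(f)},\qquad I_i^f=O_i^f\qquad(f\in\mathcal F,\ i\in\mathcal R_f). \tag{3}$$

Let $B_l>0$ and $h_l>0$ be the bandwidth and gain of link $l$, and let $\eta>0$ be the noise density. Put $s_l=p_lh_l/(\eta B_l)$. By (2), $s_l$ lies in $[0,s_l^{\max}]$, where $s_l^{\max}=P_{\max}h_l/(\eta B_l)$. The capacity constraints are

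$$\sum_{f\in\mathcal F}x_l(f)\le c_l:=\frac{B_l}{\ln2}\ln(1+s_l)\qquad(l\in\mathcal L). \tag{4}$$

## III. Throughput Maximization under the Energy Budget

The problem to be approximated is

$$\textbf{OPT:}\qquad\max\ \sum_{f\in\mathcal F}w(f)r(f)\qquad\text{s.t. (2), (3), (4).}$$

We first recall its linearization and then bound the loss.

### A. Piece-wise Linear Approximation

Fix $\epsilon>0$ and a link, whose index we omit for now. The approximation in [1] uses breakpoints $0=s^{(0)}<\dots<s^{(K)}=s^{\max}$ and the lines

$$g^{(k)}(s)=\ln(1+s^{(k-1)})+m^{(k)}(s-s^{(k-1)}),\qquad k=1,\dots,K,$$

where $m^{(k)}>0$ is the slope of the chord of $\ln(1+s)$ over $[s^{(k-1)},s^{(k)}]$. Write

$$\varphi(\tau)=\tau-1-\ln\tau\ \ge 0,\qquad \tau_k=m^{(k)}(1+s^{(k-1)}).$$

Algorithm 1 of [1] chooses each successive breakpoint so that $\varphi(\tau_k)=\epsilon$. It cuts off the last chord at $s^{\max}$ and recomputes its slope.

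In terms of the ratio $\rho_k=(1+s^{(k)})/(1+s^{(k-1)})$, we have $\tau_k=\ln\rho_k/(\rho_k-1)$. As $\rho_k$ increases from $1$ to $\infty$, $\tau_k$ decreases from $1$ to $0$, so $\varphi(\tau_k)$ increases from $0$ to $\infty$. Thus the algorithm uses one fixed ratio $\rho>1$ and terminates. Cutting off the last chord can only reduce its ratio. Hence

$$\varphi(\tau_k)\le\epsilon\qquad(k=1,\dots,K). \tag{5}$$

Problem **OPT-R** is OPT with (4) replaced by the linear constraints $\sum_f x_l(f)\le (B_l/\ln 2)\,g_l^{(k)}(s_l)$ for all $k$, that is, by

$$\sum_{f\in\mathcal F}x_l(f)\le c_l^\dagger:=\frac{B_l}{\ln2}\min_k g_l^{(k)}(s_l)\qquad(l\in\mathcal L). \tag{6}$$

The following lemma collects the facts we need about these capacities. It corresponds to Lemmas 1 and 3 of [1].

*Lemma 1:* For every link $l$ and every $p_l\in[0,P_{\max}]$,

$$0\le c_l^\dagger\le c_l\le c_l^\dagger+\frac{\epsilon B_l}{\ln2}.$$

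**Proof** By concavity, $g^{(k)}(s)\le\ln(1+s)$ on $[s^{(k-1)},s^{(k)}]$. These intervals cover $[0,s^{\max}]$, so $c_l^\dagger\le c_l$. Outside the interior of its interval, $g^{(k)}(s)\ge\ln(1+s)$. Therefore $g^{(k)}(s)\ge g^{(k)}(0)\ge0$ for $s\ge0$, and $c_l^\dagger\ge0$. Finally, expanding $\varphi$ and using (5) gives, for all $k$ and all $s\ge0$,

$$\ln(1+s)-g^{(k)}(s)=\varphi(\tau_k)-\varphi\big(m^{(k)}(1+s)\big)\le\epsilon. \tag{7}$$

This yields the last inequality. □

### B. The Performance Gap

The feasible sets of OPT and OPT-R are compact and contain zero, so both problems have optimal solutions. Let $z^*$ and $z_R^*$ be their respective optimal values.

*Theorem 1:* In the model of Section II, for every $\epsilon>0$,

$$0\le z^*-z_R^*\le\gamma=\frac{\epsilon}{\ln 2}\,\max_{f\in\mathcal F}\{w(f)\}\sum_{l\in\mathcal L}B_l.$$

**Proof** Since $c_l^\dagger\le c_l$, every feasible solution to OPT-R is feasible for OPT, and so $z_R^*\le z^*$.

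For the other inequality, take an optimal solution to OPT and keep its $y_l$ and $p_l$ fixed. Give every array $\mathbf x\ge0$, balanced or not, the *score*

$$\Phi(\mathbf x)=\sum_{f\in\mathcal F}w(f)\Big[\,O^f_{s(f)}-\sum_{i\in\mathcal R_f}\big(I_i^f-O_i^f\big)^+\Big],$$

where $a^+=\max\{a,0\}$. The bracket is what the source sends minus what the relays drop. Under (3), the score equals the throughput.

Lowering one entry $x_l(f)$ by $t$ affects only the outflow of $f$ at the tail of $l$ and the inflow of $f$ at the head of $l$. *The change at the tail reduces the bracket by at most $t$, and the change at the head does not reduce it.*

*1) Fit the capacities.* Start from the optimal rates, whose score is $z^*$. By Lemma 1, we can satisfy (6) by lowering the entries on each link $l$ by a total of at most $\epsilon B_l/\ln2$. This reduces the score by at most $\gamma$. Hence the compact set

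$$\mathcal X=\{\mathbf x\ge0:\ \mathbf x\text{ satisfies (6) and }\Phi(\mathbf x)\ge z^*-\gamma\}$$

is nonempty.

*2) Take a smallest member.* Choose $\mathbf x\in\mathcal X$ minimizing $\sum_{l,f}x_l(f)$. Suppose that $I_i^f\ne O_i^f$ at some relay $i$ of some session $f$. Pick a positive entry $x_l(f)$ in the larger of these two sums, and lower it by $t=\min\{x_l(f),\,|I_i^f-O_i^f|\}>0$.

- If the outflow was larger, then $i$ is the tail of $l$. It still drops nothing, and the change at the head costs nothing.
- If the inflow was larger, then $i$ is the head of $l$. It now drops $t$ less, which pays for the cost of at most $t$ at the tail.

In both cases the score does not decrease and (6) still holds. The new array therefore lies in $\mathcal X$ and has a smaller sum, a contradiction.

So every relay is balanced. With $r(f)=O^f_{s(f)}$ and the fixed $y_l$ and $p_l$, the array $\mathbf x$ is a feasible solution to OPT-R. Its throughput is $\Phi(\mathbf x)\ge z^*-\gamma$. □

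*Remark 1:* A link with $p_l=0$ carries no flow and needs no change in Step 1. The sum in (1) may therefore be restricted to the links that are active in any one optimal solution to OPT.

## IV. A Tight Example

Take one link carrying one session, with $B_l=h_l=\eta=w(f)=1$, so that $s_l=p_l$. Let $P_{\max}=\rho-1$, with $\rho$ as in Section III-A. The approximation then consists of a single chord, whose slope $m$ satisfies $\varphi(m)=\epsilon$. By the mean value theorem, $\hat s=1/m-1$ lies in $(0,P_{\max})$. Set $P_{\rm net}=P_d+\hat s$.

Both capacities increase with power, so both problems are solved by $y_l=1$ and $p_l=\hat s$. By (7),

$$z^*-z_R^*=\frac{\varphi(m)-\varphi(1)}{\ln2}=\frac{\epsilon}{\ln2}=\gamma.$$

If links are required to come in opposite pairs, add the reverse link. The gap is unchanged, and $\gamma$ tends to the gap as the bandwidth of the added link tends to zero. In either setting, the factor $1/\ln2$ in (1) cannot be reduced.

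## V. Conclusions

We have proved the performance guarantee of [1] by lowering link rates to fit the linearized capacities and then choosing a smallest array whose score is high enough. This choice restores flow balance and takes the place of the auxiliary linear programs, their duals, and the multiplier estimate. The proof never changes the powers, so it also applies when (2) is supplemented by further closed constraints on $y_l$ and $p_l$ alone, provided that the problem remains feasible.
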